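# Argument Games of Polynomial Average Size for Bounded-Rank Conflicts under Random Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

An argument game should settle a query without evaluating the whole program. We study its cost in conflict resolution based argumentation, when the weakest link is determined by uniformly random priorities. Suppose that each conflict involves at most $r$ vulnerabilities, that each vulnerability lies in at most $\Delta$ conflict sets, and that conflicting arguments share no vulnerability. We give a sound and complete game in which, on average over queries and priorities, a winning strategy has at most $\Delta^{c(r)}$ distinct moves. Given the conflict sets, it is found in as many steps, however large the program is. This extends the Yoshida–Yamamoto–Ito theorem on random greedy independent sets from graphs to all hypergraphs of fixed rank, with a larger exponent. We also show that the existing skeptical game can need exponentially many moves for $r=3$, and that for unbounded rank no procedure has a polynomial load on every vulnerability.

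## Introduction

Argumentation gives non-monotonic reasoning a procedural reading. A claim is put forward, objections are raised and answered, and only the relevant part of the knowledge base is examined. This matters most when the knowledge is spread over many agents.

In the conflict resolution based semantics of Baláž, Frtús, and Homola (2013), a conflict is resolved by giving up one of the defeasible rules or default literals on which it rests. These are called vulnerabilities. Frtús (2014) developed argument games for this semantics and distributed them over contexts, with the aim of minimizing communication. That work leaves open how much of the program a game has to visit.

We answer this question for a user who has no preference among vulnerabilities and ranks them at random. The conflicts form a hypergraph, and the undefeated vulnerabilities form its random greedy maximal independent set. Our main result, Theorem 1, says that for fixed rank $r$ and degree $\Delta$, membership in this set is decided in $\Delta^{c(r)}$ expected steps for an average vertex. Moreover, every vertex is consulted by at most $\Delta^{c(r)}$ of the possible queries in expectation. The game needs one new rule: a player may use claims that the other player has just made.

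For binary conflicts the problem is well understood. Nguyen and Onak (2008) bounded the cost of the local simulation by $2^{O(\Delta)}$. Yoshida, Yamamoto, and Ito (2009) proved that $O(\Delta)$ recursive calls suffice on average, and Dalirrooyfard, Makarychev, and Mitrović (2026) simplified the proof. Dalirrooyfard et al. (2026) treat individual vertices of trees. Ghaffari (2022) gave a polynomial local algorithm for another maximal independent set of a graph.

In a hypergraph, accepting a vertex shrinks edges and can create many new binary conflicts, so these analyses do not apply. Parallel and distributed algorithms are known (Beame and Luby 1990; Harris 2019; Balliu et al. 2023), and Bennett and Bohman (2016) studied the random greedy set under regularity assumptions. For the local cost of that set, the best earlier bound we know is $2^{O(r\Delta)}$, which follows from the argument of Nguyen and Onak.

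After the preliminaries we recall the semantics. We then define the game and its search procedure, prove the main theorem, and give two lower bounds. The last section applies the results to contexts.

## Preliminaries

### Argumentation Framework

We use the frameworks of Dung (1995). A set of arguments is a *stable extension* if it attacks exactly the arguments outside it. Every stable extension is complete. A finite framework without attack cycles has exactly one complete extension.

### Hypergraphs

All hypergraphs are finite and have nonempty edges. The *rank* is the largest size of an edge, and the *degree* is the largest number of edges containing one vertex. A set is *independent* if it contains no edge. Two vertices are *neighbors* if some edge contains both, and distances refer to this relation.

Each vertex $v$ has a *time* $x(v)$. The times are independent and uniform in $[0,1)$. Earlier means stronger.

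**Definition 1 (Greedy Set).** Scan the vertices in order of time. Accept a vertex if the accepted set stays independent, and reject it otherwise. The set of accepted vertices is $G$, and $G_s=\{v\in G: x(v)<s\}$. A set $T$ is *compatible at $s$* if $G_s\cup T$ is independent.

The set $G$ is a maximal independent set. The same construction underlies preferred subtheories (Brewka 1989).

Throughout, $r\ge2$ bounds the rank, and $\log$ has base 2. Except in the section on lower bounds, constants in $O(\cdot)$ may depend on $r$.

## Conflict Resolution based Semantics

A defeasible logic program consists of strict rules ($\to$) and defeasible rules ($\Rightarrow$). Arguments are built by chaining rules. The *vulnerabilities* of an argument are the defeasible rules and default literals it uses. A *conflict* $C$ is a pair of arguments with contradictory conclusions. Its *conflict set* $\mathrm{Vuls}(C)$ consists of the vulnerabilities of both.

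A *conflict resolution* is a pair $(C,V)$ with $V\in\mathrm{Vuls}(C)$; we say that it *gives up* $V$. A *strategy* is a set of conflict resolutions.

We call a program *separated* if it has finitely many conflicts, all conflict sets are nonempty, and the two arguments of a conflict share no vulnerability. For such programs, Proposition 1 of Frtús (2014) says that $(C,V)$ attacks $(C',V')$ iff $V\in\mathrm{Vuls}(C')\setminus\{V'\}$. This turns a strategy into a framework. With respect to a complete extension, $V$ is Out if the extension contains a resolution that gives up $V$. It is In if the extension attacks all such resolutions.

**Definition 2 (Conflict Hypergraph).** The vertices of the *conflict hypergraph* are the vulnerabilities, and its edges are the conflict sets. The *weakest-link strategy* resolves each conflict by giving up the last vertex of its conflict set.

Every hypergraph arises from a separated program. Take a rule $\Rightarrow v$ for each vertex $v$, and rules $e\to h_e$ and $\to\neg h_e$ for each edge $e$.

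**Proposition 1.** *Let $\sigma$ be a strategy for a separated program that contains the weakest-link strategy. Then*
$$\mathcal E=\{(C,V)\in\sigma:\mathrm{Vuls}(C)\setminus\{V\}\subseteq G\}$$
*is a stable extension. The vulnerabilities in $G$ are In, and the others are Out. If $\sigma$ is the weakest-link strategy, $\mathcal E$ is the only complete extension.*

*Proof.* Since $G$ is independent, $\mathcal E$ gives up no member of $G$. A rejected vertex is last in an edge whose other vertices are accepted, so $\mathcal E$ gives it up. Hence $\mathcal E$ attacks exactly the resolutions outside $\mathcal E$, and the statuses follow. In the weakest-link strategy an attacker gives up an earlier vertex than its target does, so there are no cycles. ∎

It therefore suffices to decide membership in $G$. From now on we work with an arbitrary hypergraph $H$.

## Procedural Semantics

### Argument Game with Concessions

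A player claims that a set of vertices is contained in $G$. The other player objects with an edge, but need not defend a part of it that was just claimed.

**Definition 3 (Game).** A *move* is a pair $(e,Y)$, where $e$ is an edge and $Y$ is a proper initial segment of $e$ in the order of time. The move *claims* $Y$. It *answers* a claim $X$ if $e\setminus Y\subseteq X$.

In the game for $v$, the proponent first claims $\{v\}$. The players then take turns answering the last claim, and a player who cannot answer loses. The *size* of a winning strategy is the number of distinct moves in the plays that follow it.

If we require $|e\setminus Y|=1$, we obtain the skeptical game of Frtús (2014) for the weakest-link strategy. We call it the *game without concessions*. Using the other player's commitments is an idea from Socratic-style argumentation (Caminada 2008).

**Proposition 2.** *In both games, the player who claims $X$ has a winning strategy iff $X\subseteq G$.*

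*Proof.* An answer to $X$ claims only vertices earlier than the last vertex of $X$, so plays are finite and we can use induction. If $X\subseteq G$, no answer has $Y\subseteq G$, because $G$ is independent. Otherwise, take a rejected $u\in X$ and an edge $e$ that caused its rejection. Then $(e,e\setminus\{u\})$ is an answer whose claim lies in $G$. ∎

**Example 1.** Let the edges be $\{z,a,b\}$ and $\{a,b,v\}$, and let the order be $z,a,b,v$. The opponent objects to $v$ by claiming $\{a,b\}$. Without concessions, the proponent must claim $\{z,a\}$. With concessions she claims only $\{z\}$, and the status of $a$ is never discussed.

### Searching for a Winning Strategy

To *consult* a vertex is to read its time and the edges containing it. The following procedure examines all objections to a set $Q$ together. It drops an objection when it is refuted or when it contains another one.

**Definition 4 (Search Procedure).** A call $\mathrm{Test}(Q,w)$ assumes that all vertices of $Q$ are later than $w$ and that $Q$ is compatible at $x(w)$. It decides whether $Q$ is still compatible after $w$ has been scanned.

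1. Let $\mathcal L$ consist of the independent sets $e\setminus Q$, where $e$ is an edge meeting $Q$ and no vertex of $e\setminus Q$ is later than $w$.
2. Go through the vertices $z$ within distance 2 of $Q$ with $x(z)\le x(w)$, in order of time. For each $z$, first keep only the inclusion-minimal members of $\mathcal L$. Then, for each $T\in\mathcal L$:
   - if $z\in T$, replace $T$ by $T\setminus\{z\}$;
   - otherwise call $\mathrm{Test}(T,z)$, and drop $T$ if the call fails.
3. Fail iff $\emptyset\in\mathcal L$.

$\mathrm{Decide}(v)$ rejects if $\{v\}$ is an edge. Otherwise it calls $\mathrm{Test}(\{v\},w)$ for the earlier neighbors $w$ of $v$, in order of time. It rejects at the first failure and accepts if there is none. Within one run, repeated calls are answered from memory.

**Proposition 3.** *$\mathrm{Decide}(v)$ accepts iff $v\in G$. If $H$ has degree at most $\Delta$ and the run makes $N$ distinct calls, it yields a winning strategy of size $O((N+1)\Delta)$ for the winner of the game for $v$.*

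*Proof.* In a subcall $z$ is earlier than $T$, and hence earlier than $w$. We use induction on $x(w)$.

An *objection to $Q$ at $s$* is a set $T$ with times in $[s,x(w)]$ such that $T$ is compatible at $s$ and $T\cup Q$ is not. The invariant is that every member of $\mathcal L$ is an objection and every objection contains a member. It holds at time 0.

Consider the step for $z$. A member containing $z$ is compatible, so $z$ is accepted and may be removed from it. Any other member is kept iff it stays compatible. Conversely, let $T^*$ be an objection after the step. Then $T^*$, with $z$ added if $z$ is accepted, was an objection before the step and contained a minimal member $T$. The set $T\setminus\{z\}\subseteq T^*$ is compatible after the step, so it is kept. Vertices at distance more than 2 from $Q$ affect no member. After $w$, the only possible objection is $\emptyset$. This proves correctness.

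In a failing call $\mathrm{Test}(Q,w)$, the set $\emptyset$ descends from an initial member $Y=e\setminus Q$. Fix one such $Y$ and call it *certified*. Then $Y\subseteq G$, and $(e,Y)$ answers every claim containing $Q$. The winner will claim only certified sets or $\emptyset$, apart from the opening claim. If $v$ is rejected, her first move comes from the failing call or from the edge $\{v\}$.

Suppose her claim $Y$ is answered by $(g,X)$. Since $G$ is independent, $X\not\subseteq Y$. Let $z$ be the last vertex of $X\setminus Y$, and let $Y'$ be the part of $Y$ later than $z$. Then $Y'$ contains $g\setminus X$. The call $\mathrm{Test}(Y',z)$ was made while $Y$ was being processed, and it succeeded.

If $g\setminus Y'\subseteq X$ contains an edge, she answers with that edge and claims $\emptyset$. Otherwise $g\setminus Y'$ was an initial member in this successful call. So one of its subsets was dropped by a failing subcall, whose certified set provides an answer to $X$. There are at most $N$ certified sets, and each has $O(\Delta)$ answers. ∎

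**Theorem 1.** *For every $r\ge2$ there is a constant $c=c(r)$ such that the following holds for every hypergraph of rank at most $r$ and degree at most $\Delta$, where $\Delta\ge2$.*

1. *For every vertex $u$, the expected number of vertices $v$ such that $\mathrm{Decide}(v)$ consults $u$ is at most $\Delta^{c}$.*
2. *For a uniformly random vertex $v$, the expected number of steps of $\mathrm{Decide}(v)$ is at most $\Delta^c$. So is the expected size of the resulting winning strategy.*

## Size of Argument Games

We follow dependencies forward in time. After bounding the degrees that occur during the scan, we prove a quasi-polynomial bound. We then cut time into blocks, each of which is a much smaller instance of the same problem. The resulting recursion gives a polynomial.

### Trails

**Definition 5 (Residual Hypergraph).** For $0\le s<t\le1$, the vertices of $H_s^t$ are those with times in $[s,t)$. Its edges are the minimal sets of these vertices that are incompatible at $s$. We write $H_s=H_s^1$.

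Let $d_s^t(u)$ be the number of edges of $H_s^t$ of size at least 2 that contain $u$. Write $u\to_s v$ if $u\ne v$ and some edge of $H_s$ contains $u$ and has $v$ as its last vertex.

These notions depend only on the minimal edges of $H$, so from Lemma 2 on we assume $H=H_0$. We use three facts.

* Every edge of $H_s$ has the form $e\setminus G_s$. So rank does not increase, and distances do not decrease.
* *Monotonicity.* Let $s'\le s$, and let $f$ be an edge of $H_s$. Some edge $f'$ of $H_{s'}$ lies in $f\cup G_s$, and minimality gives $f'\setminus G_s=f$. Hence $d_s^t(u)\le d_{s'}^t(u)$, and $u\to_s v$ implies $u\to_{s'}v$.
* *Restart.* Condition on the times below $s$ and on the set of vertices with times in $[s,t)$. These times remain independent and uniform. After rescaling, the scan of this interval is the greedy scan of $H_s^t$.

**Definition 6 (Trail).** Let $X$ be a nonempty set of at most $2r$ vertices. Let $u_0$ be its last vertex, and let $s_0\ge0$ be least such that at most $r$ vertices of $X$ are later than $s_0$. A *trail from $X$* is a sequence $u_0,\dots,u_L$, with $L\ge0$, such that
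$$u_i\to_{s_i}u_{i+1}\quad(0\le i<L),\qquad\text{where } s_i=x(u_{i-1})\text{ for }i\ge1.$$
Its *lag* is $s_L$.

Sets $X$ with several vertices are needed only for the recursion.

**Lemma 1.** *If $\mathrm{Decide}(v)$ calls $\mathrm{Test}(Q,w)$ and $y\in Q$, then some trail from $\{y\}$ ends at $v$.*

*Proof.* Let $(Q_0,w_0),\dots,(Q_L,w_L)$ be the nested calls, with $Q_0=\{v\}$ and $Q_L=Q$. Each $Q_{i+1}$ is a minimal objection to $Q_i$ at $x(w_{i+1})$. Take an edge $f_i\subseteq Q_i\cup Q_{i+1}$ of $H_{x(w_{i+1})}$. It contains $Q_{i+1}$ by minimality, and it meets $Q_i$ because $Q_{i+1}$ is compatible. So its last vertex $y_i$ lies in $Q_i$.

With $y_L=y$, we have $y_{i+1}\to_{x(w_{i+1})}y_i$ and $x(y_{i+2})\le x(w_{i+1})$. By monotonicity, $y_L,\dots,y_0$ is a trail. ∎

### Residual Degrees

For graphs, Blelloch, Fineman, and Shun (2012) showed that a random prefix of the scan reduces degrees. The next lemma is a version for hypergraphs that does not involve the number of vertices. Its counting step resembles Razborov's (1995) proof of the switching lemma.

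**Lemma 2.** *Let $u_1,\dots,u_b$ have pairwise distance at least 4. For $0<s<t\le1$ and every integer $q\ge1$,*
$$\mathbb E\prod_{i=1}^b d_s^t(u_i)^q\le(qt/s)^{rqb}.$$

*Proof.* By the restart property we may assume $t=1$. First let $q=1$.

For nonempty sets $T_i$ of neighbors of $u_i$, put $T=\bigcup_iT_i$. Let $A(T)$ be the event that every $T_i\cup\{u_i\}$ is an edge of $H_s$. On this event each $T_i$ is compatible at $s$. No edge meets two of the $T_i$, so $G_s\cup T$ is independent.

Move the times of $T$ linearly from $[s,1)$ to $[0,s)$. The set accepted before $s$ becomes exactly $G_s\cup T$. Indeed, by induction on time, all its members are accepted, and every formerly rejected vertex is still blocked. The new times therefore satisfy the following event $A'(T)$:

> For each $i$, the set $G_s\cup\{u_i\}$ contains an edge, and every such edge contains $T_i$.

The last assertion follows from the minimality of $T_i\cup\{u_i\}$. With $\beta=(1-s)/s$, the change of variables gives $\Pr A(T)\le\beta^{|T|}\Pr A'(T)$.

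For fixed times, $A'(T)$ confines each $T_i$ to one fixed edge. Hence
$$\sum_T\Pr A(T)\le(1+\beta)^{rb}=s^{-rb}.$$

For general $q$, put $Y_k=\prod_i d^1_{ks/q}(u_i)$. By monotonicity, $Y_q^q\le Y_1\cdots Y_q$. Apply the case $q=1$ to $H_{(k-1)s/q}$. It shows that, given the times below $(k-1)s/q$, the expectation of $Y_k$ is at most $(q/s)^{rb}$. Multiplying these bounds finishes the proof. ∎

Residual hypergraphs may have some vertices of large degree. We therefore state our assumptions locally.

**Definition 7 (Light and Safe Vertices).** Let $\kappa\ge2$. A vertex $u$ is *$\kappa$-light* if
$$\sum_{e\supseteq P}\kappa^{-|e\setminus P|}\le2\qquad\text{for every set }P\ni u,$$
where the sum is over edges. It is *$\kappa$-safe* if all vertices within distance 3 of it are $\kappa$-light.

If the degree is at most $\kappa$, every vertex is safe. Put $\lambda=\log\kappa$ and $D=r\kappa^r$. A light vertex lies in at most $\kappa^r$ edges. For $k\le4$, at most $D^k$ vertices lie within distance $k$ of a safe vertex.

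**Lemma 3.** *Let $u$ be $\kappa$-light, let $q\ge1$ be an integer, and put $K=(8rq)^r$. With probability at least $1-(\lambda+3)^22^{-q}$,*
$$d_s^t(u)\le K\left(\frac{t}{\max(s,1/\kappa)}\right)^r\quad\text{for all }0\le s<t\le1\text{ with }t\ge1/\kappa.\tag{1}$$

*Proof.* For $s>0$, Lemma 2 and Markov's inequality give $d_s^t(u)\le(2qt/s)^r$, except with probability $2^{-q}$.

For $s=0$ we use
$$\mathbb E\,d_0^t(u)^q\le\sum_{e_1,\dots,e_q\ni u}t^{|(e_1\cup\dots\cup e_q)\setminus\{u\}|}.$$
Given $e_1,\dots,e_{k-1}$, there are at most $(rq)^r$ choices for $P=e_k\cap(\{u\}\cup e_1\cup\dots\cup e_{k-1})$. For each choice, lightness bounds the sum of $t^{|e_k\setminus P|}$ by $2(\kappa t)^r$. So the moment is at most $(2(rq\kappa t)^r)^q$. Hence $d_0^t(u)\le(4rq\kappa t)^r$, except with probability $2^{-q}$.

Apply these bounds to all pairs from the grid consisting of $0$, $1$, and the numbers $2^k/\kappa<1$ with $k\ge0$. Rounding $s$ down and $t$ up to the grid gives (1). ∎

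### A Quasi-Polynomial Bound

Let $\mathrm{Reach}(X)$ be the set of ends of trails from $X$ all of whose vertices are $\kappa$-safe. The next proof uses the shattering idea of Beck (1991): many distant vertices are unlikely to be exceptional at once.

**Lemma 4.** *There is a constant $C=C(r)$ with the following property. For every integer $R\ge(2\lambda)^C$ there is a set $B_R$, independent of the times, such that*
$$|B_R|\le D^{4R}\qquad\text{and}\qquad\mathbb E\,|\mathrm{Reach}(X)\setminus B_R|\le2^{-R}.$$

*Proof.* A *walk* of length $\ell$ is a sequence $v_0,\dots,v_\ell$ of distinct safe vertices with $v_0\in X$ and consecutive distances at most 4. Let $B_R$ consist of the vertices within distance 3 of the end of a walk of length less than $R$. Since $D\ge4r$, we have $|B_R|\le D^{4R}$.

Put $m=\lceil4\log D\rceil$, $q=5m^3$ and $K=(4q)^r$. Let $t_k=2^{k-m}$ for $0\le k\le m$. Window 0 is $[0,t_0)$, and window $k\ge1$ is $[t_{k-1},t_k)$. A vertex $u$ in window $k\ge1$ is *heavy* if $d_{t_{k-1}}^{t_k}(u)>K$.

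Shorten a safe trail as follows. From a vertex that is not heavy, go to its successor. From a heavy vertex, find the last trail vertex within distance 3 of it, and go to the successor of that vertex. Stop if there is no successor. The end of the trail is within distance 3 of the end of the resulting walk. This walk has three properties.

* Its times increase.
* Its heavy vertices have pairwise distance at least 4.
* If $v_{i-1},v_i,v_{i+1}$ lie in the same window $k\ge1$ and $v_i$ is not heavy, then $v_{i+1}$ is a neighbor of $v_i$ in $H_{t_{k-1}}^{t_k}$.

The third property follows from monotonicity. We bound the expected number of such walks with given $v_0$ and length $\ell$.

*More than $\ell/m$ heavy vertices.* Some window contains at least $\ell/m^2$ of them. There are at most $2^{m\ell}$ walks, $2^{\ell+1}$ subsets of a walk, and $m$ windows to choose from. By Lemma 2 and Markov's inequality, the expected number is at most
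$$2^{m\ell}\,2^{\ell+1}\,m\,2^{-q\ell/m^2}\le4^{-\ell}.$$

*At most $\ell/m$ heavy vertices.* Fix their positions. Also fix the number $\ell_k$ of vertices among $v_1,\dots,v_\ell$ in each window $k$. Window 0 contributes a factor of at most $(2^mt_0)^{\ell_0}/\ell_0!=1/\ell_0!$.

For $k\ge1$, condition on the times below $t_{k-1}$ and on the set of vertices in window $k$. The first two walk vertices in the window, and the successors of heavy vertices, have at most $2^m$ choices each. Every other vertex has at most $rK$ choices. A chosen sequence has increasing times with probability $1/\ell_k!$.

Multiply over the windows, and sum over the positions and the $\ell_k$. The expected number is at most
$$2^{\ell+1}\,2^{2m^2+\ell}\,\frac{((m+1)rK)^\ell}{\ell!}.$$
This is at most $4^{-\ell}$ for $\ell\ge(2\lambda)^C$, if $C$ is large enough.

A reached vertex outside $B_R$ requires a walk with $\ell\ge R$. The expected number of such vertices is at most $2rD^3\sum_{\ell\ge R}2\cdot4^{-\ell}\le2^{-R}$. ∎

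### From Quasi-Polynomial to Polynomial

For $v\in\mathrm{Reach}(X)$, let $\tau(v)$ be the least lag of a safe trail from $X$ to $v$. Define
$$Z(X)=\sum_{v\in\mathrm{Reach}(X)}\max(\tau(v),1/\kappa)^{-2r},\qquad F(\kappa)=\sup_{H,X}\ \kappa^{|X|}\,\mathbb E\,Z(X).$$
The supremum is over all hypergraphs of rank at most $r$ and all $X$ as in Definition 6. The weights will pay for edges that cross from one block to the next.

We have $|\mathrm{Reach}(X)|\le Z(X)\le\kappa^{2r}|\mathrm{Reach}(X)|$. By Lemma 4, $F$ is bounded on bounded ranges of $\kappa$.

**Lemma 5.** *Let $\kappa$ be large enough in terms of $r$. Put $J=\lceil\sqrt\lambda\rceil$ and $\rho=\kappa^{1/J}$. There is $\kappa'$ with $\rho\le\kappa'\le\lambda^{O(1)}\rho$ such that*
$$F(\kappa)\le\Big(\lambda^{O(1)}\max\big(F(\kappa'),\rho^{4r}\big)\Big)^{J+1}.$$

*Proof.* Fix $H$ and a starting set $X_0$. Put $\theta_j=\rho^j/\kappa$. Let $b_0=0$ and $b_j=\theta_j$ for $j\ge1$. For $0\le j<J$, block $j$ is $[b_j,b_{j+1})$, and $W_j$ is the set of vertices with times in it. Let $\mathcal F_j$ record the times below $b_j$, and let $\mathcal G_j$ record $W_j$ as well.

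*Step 1: rare events.* Let $R$ be the least integer that is at least both $(2\lambda)^C$ and $10\log D$. Put $\eta=2^{-R^3}$, so $\eta\le\kappa^{-10r}$. Let $U$ consist of the vertices within distance 3 of a safe vertex of $B_{R^3}$. They are all light, and $|U|\le2^{R^4}$.

Apply Lemma 3 with $q=R^5$, so that $K=\lambda^{O(1)}$. Let $\mathrm{Bad}$ be the event that (1) fails for some $u\in U$. Then $\Pr(\mathrm{Bad})\le\eta^2$.

Let $\mathrm{Fail}$ be the event that one of the following holds:

* $\mathrm{Bad}$ occurs;
* $\mathrm{Reach}(X_0)\not\subseteq B_{R^3}$;
* $\Pr(\mathrm{Bad}\mid\mathcal F_j)>\eta$ or $\Pr(\mathrm{Bad}\mid\mathcal G_j)>\eta$ for some $j$.

By Lemma 4 and Markov's inequality, $\Pr(\mathrm{Fail})\le(2J+2)\eta$. Applying Lemma 4 with the smaller radius $R$ gives
$$\mathbb E[Z(X_0)\mathbf 1_{\mathrm{Fail}}]\le\kappa^{2r}\big(2^{-R}+D^{4R}(2J+2)\eta\big)\le\kappa^{-2r}.\tag{2}$$

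*Step 2: the blocks are light.* Put $\kappa'=(2^rK+1)\rho$. We claim that, outside $\mathrm{Fail}$, every $u\in U\cap W_j$ is $\kappa'$-light in $H_{b_j}^{b_{j+1}}$.

Take $P\subseteq W_j$ with $u\in P$ and $|P|\le r$. Given $\mathcal G_j$, the vertices of $W_j$ fall before $b_j+\theta_j$ independently, each with probability at least $1/\rho$. Condition also on all of $P$ doing so. Then $\mathrm{Bad}$ has probability at most $\rho^r\eta$. Summing over the edges $f$ of the block,
$$\sum_{f\supsetneq P}\rho^{-|f\setminus P|}\le\mathbb E\big[d_{b_j}^{b_j+\theta_j}(u)\,\big|\,\mathcal G_j,\ P\text{ before }b_j+\theta_j\big]\le2^rK+\kappa^r\rho^r\eta\le2^rK+1.$$
Replacing $\rho$ by $\kappa'$ makes the sum at most 1. This proves the claim.

For $X\subseteq W_j$, define $\mathrm{Reach}_j(X)$ and $Z_j(X)$ in the rescaled hypergraph $H_{b_j}^{b_{j+1}}$ with parameter $\kappa'$. Let $\tau_j(v)$ be the corresponding least lag, expressed in original time. If $X\not\subseteq W_j$, put $\mathrm{Reach}_j(X)=\emptyset$ and $Z_j(X)=0$.

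Given $\mathcal F_j$, we have $X\subseteq W_j$ with probability at most $(\rho\theta_j)^{|X|}$. The restart property and $\kappa'\ge\rho$ give
$$\mathbb E[Z_j(X)\mid\mathcal F_j]\le\theta_j^{|X|}F(\kappa').\tag{3}$$
The rescaled lag of $v$ is at most $\tau_j(v)/\theta_{j+1}$. So the term of $v$ in $Z_j(X)$ is at least
$$\big(\theta_{j+1}/\max(\tau_j(v),\theta_j)\big)^{2r}\ge1.\tag{4}$$

*Step 3: crossing a boundary.* For $j<J$ we define families $\mathcal X_j$ of starting sets, determined by $\mathcal F_j$. Put $\mathcal X_0=\{X_0\}$. If $\Pr(\mathrm{Bad}\mid\mathcal F_{j+1})>\eta$, let $\mathcal X_{j+1}$ be empty. Otherwise, form the following sets $Y$ for each $X\in\mathcal X_j$, using only edges of size at least 2.

* **(A)** $Y=X$, and $Y=X\cup f$ for each edge $f$ of $H_{b_j}$ meeting $X\cap U$.
* **(B)** $Y=f\cup f'$, where $v\in\mathrm{Reach}_j(X)\cap U$, both $f$ and $f'$ are edges of $H_{\tau_j(v)}$, $v\in f$, and $f'$ meets $f\cap U$.

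Let $Y^+$ be the part of $Y$ with times at least $b_{j+1}$. The family $\mathcal X_{j+1}$ consists of the sets $Y^+$ with $1\le|Y^+|\le2r$. Put
$$\Phi_j=\sum_{X\in\mathcal X_j}\theta_j^{|X|}.$$

Call $Y$ *early* if all its times are below $2\theta_{j+1}$. Then
$$\theta_{j+1}^{|Y^+|}\le\Pr(Y\text{ is early}\mid\mathcal F_{j+1}).$$

A set of type (A) can be early only if $X$ is. Given $\mathcal F_j$, this has probability at most $(2\rho\theta_j)^{|X|}$. Outside $\mathrm{Bad}$, at most $1+2rK(2\rho)^r$ of the sets of type (A) are early, and there are never more than $1+2r\kappa^r$. Given $\mathcal F_j$, their expected contribution to $\Phi_{j+1}$ is therefore at most
$$(2\rho\theta_j)^{|X|}\big(1+2rK(2\rho)^r\big)+\eta(1+2r\kappa^r)\le\lambda^{O(1)}\rho^{3r}\theta_j^{|X|}.$$

For type (B), fix $v$ and apply (1) to both edges. The contribution of $v$ is at most
$$rK^2\left(\frac{2\theta_{j+1}}{\max(\tau_j(v),\theta_j)}\right)^{2r}+\eta\,r\kappa^{2r}.$$
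By (4), the sum over $v$ is at most $\lambda^{O(1)}Z_j(X)$. Using (3), we obtain
$$\mathbb E\,\Phi_j\le M^j\kappa^{-|X_0|},\qquad\text{where }M=\lambda^{O(1)}\max\big(F(\kappa'),\rho^{4r}\big).\tag{5}$$

*Step 4: the families cover all trails.* Assume that $\mathrm{Fail}$ does not occur. Let $u_0,\dots,u_L$ be a safe trail from $X_0$. All vertices within distance 3 of the trail lie in $U$. By Step 2, every trail vertex is $\kappa'$-safe in its block.

Say that the trail *resumes at $(j,X,a)$* if

* $X\in\mathcal X_j$, and $u_a$ is the last vertex of $X$;
* $s_a\ge b_j$;
* at most $r$ vertices of $X$ are later than $s_a$.

It resumes at $(0,X_0,0)$. Suppose it resumes at $(j,X,a)$. There are three cases.

1. $s_a\ge b_{j+1}$. The trail resumes at $(j+1,X^+,a)$.
2. $s_a<b_{j+1}\le x(u_a)$. Then $|X^+|\le r$. If $a<L$, some edge $f$ of $H_{b_j}$ witnesses the step to $u_{a+1}$. The trail resumes at $(j+1,(X\cup f)^+,a+1)$.
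3. $u_a\in W_j$. Then $X\subseteq W_j$. Let $u_k$ be the last trail vertex in $W_j$. By monotonicity, $u_a,\dots,u_k$ is a trail from $X$ in the block. So $u_k\in\mathrm{Reach}_j(X)$ and $\tau_j(u_k)\le s_k$. If $k+2\le L$, edges $f,f'$ of $H_{\tau_j(u_k)}$ witness the next two steps. The trail resumes at $(j+1,(f\cup f')^+,k+2)$.

Take the largest $j$ at which the trail resumes. Then $s_L\ge b_j$. Moreover, $u_L$ lies in $X$ or in $\mathrm{Reach}_j(X)$, or it is a neighbor in $H_{b_j}$ of a vertex of $\mathrm{Reach}_j(X)\cap U$. Applying this to trails of least lag and using (1), we get
$$Z(X_0)\mathbf 1_{\neg\mathrm{Fail}}\le\sum_{j<J}\sum_{X\in\mathcal X_j}\theta_j^{-2r}\Big(2r+Z_j(X)\big(1+rK\theta_j^{-r}\big)\Big).$$

Take expectations, using (3), (5) and $1\le\theta_j^{|X|-2r}$. Since $\theta_j^{-4r}=\rho^{4r(J-j)}\le M^{J-j}$, the result is at most
$$\sum_{j<J}\lambda^{O(1)}M\,\theta_j^{-4r}\,\mathbb E\,\Phi_j\le\lambda^{O(1)}M^{J+1}\kappa^{-|X_0|}.$$
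Adding (2) proves the lemma. ∎

*Proof of Theorem 1.* We show that for some $A=A(r)\ge4r$,
$$\log F(\kappa)\le A\,(2-\lambda^{-1/4})\,\lambda\qquad\text{for all }\kappa\ge2.\tag{6}$$
Fix a large $\lambda_0=\lambda_0(r)$. By Lemma 4 we can choose $A$ so that (6) holds for $\lambda\le\lambda_0$.

For $\lambda>\lambda_0$ we use induction on $\lfloor\lambda\rfloor$. In Lemma 5,
$$\lambda'=\log\kappa'\le\lambda/J+O(\log\lambda)\le2\sqrt\lambda.$$
Hence
$$\begin{aligned}\log F(\kappa)&\le A\,(2-\lambda'^{-1/4})\,(J+1)\big(\lambda/J+O(\log\lambda)\big)\\&\le A\big(2-(2\sqrt\lambda)^{-1/4}\big)(1+\lambda^{-1/3})\,\lambda\\&\le A\,(2-\lambda^{-1/4})\,\lambda.\end{aligned}$$
These inequalities hold for a choice of $\lambda_0$ that does not depend on $A$. This proves (6).

Now take $\kappa=\Delta$. Every vertex is safe, so $\mathbb E|\mathrm{Reach}(\{y\})|\le\Delta^{2A}$ for every $y$.

Apart from its subcalls, $\mathrm{Test}(Q,w)$ consults only vertices within distance 2 of $Q$. By Lemma 1, if $\mathrm{Decide}(v)$ consults $u$, then $v\in\mathrm{Reach}(\{y\})$ for one of the $O(\Delta^2)$ vertices $y$ within distance 2 of $u$. This proves part 1.

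In any call, $Q$ is a singleton or a subset of an edge, and $w$ is within distance 4 of each vertex of $Q$. So a given vertex lies in $Q$ for at most $\Delta^{O(1)}$ distinct calls. Each call takes $\Delta^{O(1)}$ steps of its own. By Lemma 1, all runs together take at most $\Delta^{O(1)}\sum_y|\mathrm{Reach}(\{y\})|$ steps. With Proposition 3, this proves part 2. ∎

## Lower Bounds

In this section all implied constants are absolute. We first show that concessions are essential.

**Proposition 4.** *For every large $\Delta$ there is a hypergraph of degree at most $\Delta$, with all edges of size 3, on which the smallest winning strategy without concessions has expected size $2^{\Omega(\Delta^{1/6})}$ for a random vertex.*

*Proof.* For large $d$, put $\ell=\lfloor\sqrt d/4\rfloor-1$ and $N=2(\ell+1)(d+1)$. Take a $d$-regular graph of girth more than $2\ell$ (Erdős and Sachs 1963).

For each node $p$, create vertices $a_p,b_p$ and $N^2$ further vertices $z$, each in an edge $\{a_p,b_p,z\}$. For each adjacent node $p'$, add the edges $\{a_p,b_p,a_{p'}\}$ and $\{a_p,b_p,b_{p'}\}$. The degree is $O(d^3)$.

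Call $p$ *regular* if one of its vertices $z$ precedes both $a_p$ and $b_p$. This $z$ is accepted, so $a_p$ and $b_p$ are not both accepted. Call $p$ *nice* if it and all adjacent nodes are regular. Then the earlier vertex of its pair is accepted and the later one is rejected. Moreover, every edge that causes this rejection contains the earlier one.

Consider a path $p_0,\dots,p_\ell$ of nice nodes in which the pair of $p_{i+1}$ entirely precedes the pair of $p_i$, for each $i$. Suppose the proponent's claim contains the earlier vertex of $p_i$. The opponent can answer by claiming the pair of $p_{i+1}$. By Proposition 2, a winning reply must claim the earlier vertex of $p_{i+1}$. So every winning strategy for the earlier vertex of $p_0$ has a move claiming the pair of $p_\ell$.

A fixed path has the required order with probability $2^{\ell+1}/(2\ell+2)!\ge(8/d)^{\ell+1}$. The pairs on or adjacent to the path have at most $N$ vertices. Given their relative order, each of these at most $N/2$ nodes is irregular with probability at most $N/(N+N^2)\le1/N$. So the path is nice with probability at least $1/2$.

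At least $(d-1)^\ell$ paths start at $p_0$, and their ends are distinct. The expected size is thus $2^{\Omega(\sqrt d)}$. Averaging over all vertices loses only a factor $N^2+2$. ∎

Next we show that the exponent in part 1 of Theorem 1 must grow with the rank. This holds for every procedure that always decides membership in $G$ and learns times only by consulting vertices.

**Proposition 5.** *For large $r$ and $\Delta\ge16^r$, there is a hypergraph of rank at most $r$ and degree at most $\Delta$, with a vertex $u$, such that every such procedure consults $u$ for $\Delta^{\Omega(\log r)}$ queries in expectation.*

*Proof.* Put $\Lambda=\frac12\ln\Delta\ge r$ and $t_0=e^{-\Lambda/r}$. Form a sequence $k_0,\dots,k_{J-1}$ by listing each $k=r-1,r-2,\dots,1$ exactly $\lfloor\Lambda/(8(k+1))\rfloor$ times. Put $t_{j+1}=t_je^{-8/k_j}$. Then
$$t_{j+1}\ge e^{-\Lambda/k_j}\qquad\text{and}\qquad J\ge\tfrac{\Lambda}{8}(\ln r-1)-r.$$

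We build rooted hypergraphs $T_j$, starting with a single vertex. Let $q_j(t)$ be the probability that the root of $T_j$ is accepted, given that its time is $t$. Put
$$p_j(t)=\int_0^tq_j,\qquad\alpha_j=p_j(t_{j+1})^{k_j}\le\tfrac12,\qquad N_j=\lfloor1/\alpha_j\rfloor.$$
The root of $T_{j+1}$ lies in $N_j$ edges. Each joins it to the roots of $k_j$ fresh copies of $T_j$, which we call children.

For $t\le t_{j+1}$ we have $q_{j+1}(t)=(1-p_j(t)^{k_j})^{N_j}\ge1/4$. So $q_j\ge1/4$ on $[0,t_j]$ for every $j$. It follows that $N_j\le4^{k_j}e^\Lambda\le\Delta-1$. It also follows that $(\ln p_j)'(t)\ge1/(4t)$ on $(0,t_j]$, and hence $p_j(t_j)^{k_j}\ge e^2\alpha_j$.

We claim that, given that the root of $T_j$ is accepted at any fixed time $t\le t_j$, deleting it changes at least $2^j$ verdicts in expectation, counting its own. This is clear for $j=0$.

In $T_{j+1}$, consider the root edges whose children are all accepted within their own copies, with the last child in $(t_{j+1},t_j]$. Their expected number is at least $N_j(e^2-1)\alpha_j\ge2$. Conditioning on acceptance of the root only increases it. In each such edge the last child is rejected when the root is present and accepted when it is absent. Applying the induction hypothesis to that child's copy proves the claim.

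Let $u$ be the root of $T_J$. It is accepted before $t_J$ with probability at least $e^{-\Lambda}/4$. For the other vertices, moving $u$ to the last position has the same effect as deleting it. So every query whose verdict changes must consult $u$. Their expected number is at least $e^{-\Lambda}(2^J-1)/4=\Delta^{\Omega(\log r)}$. ∎

## Contextual DeLP

Queries sent to another context have to be answered from the same extension. Separate credulous games do not ensure this.

**Example 2.** One context has the rules $\Rightarrow b$ and $\Rightarrow\neg b$, with both resolutions of their conflict. Another has the rule $b,\neg b\Rightarrow a$. Each of the two foreign literals is credulously provable, but no complete extension supports $a$.

Random priorities fix one extension without computing it. Assume that the context owning a vulnerability stores its time and its conflict sets. Consulting a vulnerability then takes one request and one reply. Only times and names of vulnerabilities are exchanged, and the dependencies between contexts may be cyclic.

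**Corollary 1.** *Let a separated program be stored in this way, with a conflict hypergraph of rank at most $r$ and degree at most $\Delta$, where $\Delta\ge2$. Use the random weakest-link strategy or any strategy containing it.*

1. *All runs of $\mathrm{Decide}$ report statuses from the same stable extension. A run for a random vulnerability uses $\Delta^{O(1)}$ messages in expectation.*
2. *Adding or removing one conflict set of size at most $r$, chosen independently of the times, changes $\Delta^{O(1)}$ statuses in expectation.*
3. *The fraction of vulnerabilities given up can be estimated within $\varepsilon$, with probability at least $2/3$, using $\Delta^{O(1)}/\varepsilon^2$ expected messages and uniform samples of vulnerabilities.*

*Proof.* Part 1 follows from Proposition 1 and Theorem 1. A run that consults no vertex of the changed edge is unaffected, so part 2 follows from part 1 of Theorem 1. For part 3, run $\mathrm{Decide}$ on $O(1/\varepsilon^2)$ random vertices and apply Chebyshev's inequality. ∎

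## Conclusion

For separated programs with conflicts of fixed rank and random priorities, the average argument game with concessions has size polynomial in the degree. Without concessions it can be exponential. The same theorem gives a local evaluation of the random greedy independent set, at polynomial average cost, in every hypergraph of fixed rank.

The exponent $c(r)$ from our proof is large, while the lower bound on the load exponent is only $\Omega(\log r)$. We have not proved a polynomial bound on the cost of each individual query, and we have not counted the cost of extracting the conflict sets from a program.
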